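\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\declaretheorem{theorem}
\declaretheorem{proposition}
\declaretheorem{lemma}
\declaretheorem{corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\net}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}
\DeclareMathOperator{\VC}{VCDim}

\title{Deep Networks as Linear-Size Logical Circuits:\\ Representation and Sharp Capacity Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep ReLU network can compute a complicated function and still be a simple classifier. Snyder and Vishwanath showed that if $s$ activation states occur at the decision boundary, then the classifier equals an AND/OR formula of $s^2$ linear classifiers. We reduce $s^2$ to $3s-2$, which is optimal within a factor of three. We then determine the capacity of the class of \emph{all} ReLU classifiers with at most $s$ boundary states, with no restriction on width, depth or weights. For every input dimension $n\ge4$, its VC dimension is $\Theta(s\log s+n\log^2s)$. If states are counted only inside a convex domain, the worst-case VC dimension is $\Theta(ns\log s)$. The resulting generalization bounds may be evaluated after training. We show that the earlier circuit-based capacity measure cannot be used in this way.
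\end{abstract}

\section{Introduction}
Most linear regions of a trained network may lie far from its decision boundary, where their number has no bearing on the predicted labels. A description of the classifier, or a bound on its generalization error, should not have to pay for them.

Snyder and Vishwanath \cite{SV} made this idea precise. Let $s$ be the number of activation states that occur at the decision boundary. Their main theorem \cite[Theorem 2]{SV} writes the classifier as an AND/OR formula with one linear classifier for each ordered pair of these states. From it they derive a VC bound \cite[Theorem 4]{SV}, which applies when the formula is fixed before the data are seen.

Our goal is to determine how much the number $s$ alone says about a classifier. We want the size of its circuit, and we want the sample size that certifies it when $s$ is known only after training.

We make the following contributions.
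\begin{enumerate}
\item We represent every ReLU classifier exactly by a formula with at most $3s-2$ occurrences of linear classifiers. Some networks need $s$ (Theorem \ref{thm:circuit}).
\item On any open convex domain in $\R^n$, the classifiers with at most $s$ boundary states have VC dimension at most $2(n+1)(2s-1)\log_2(8s)$, over all architectures together. For $n\ge4$ this order is attained on some domain (Theorem \ref{thm:domain}).
\item On all of $\R^n$, which is the setting of the theorems in \cite{SV}, the dependence on $n$ and $s$ becomes additive. For $n\ge4$ the VC dimension is $\Theta(s\log s+n\log^2s)$ (Theorem \ref{thm:whole}).
\item These bounds give guarantees that hold for all networks simultaneously (Corollary \ref{cor:gen}). The capacity measure of \cite{SV} admits no such guarantee (Proposition \ref{prop:fail}).
\end{enumerate}

\section{Setting and Notation}
Let $\net:\R^n\to\R$ be a fully connected network with activation $R(t)=\max\{0,t\}$. Its classifier is $x\mapsto[\net(x)\ge0]$, and its zero set is $Z$. An \emph{atom} is a classifier $[g(x)\ge0]$ with $g$ affine. All implied constants are absolute.

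List the hidden neurons layer by layer, with preactivations $z_1,\dots,z_U$, and put $z_{U+1}=\net$. The \emph{state} at $x$ is the binary string with entries $[z_j(x)>0]$, $j\le U$. For a string $\pi$ of length $j\le U$, the \emph{cell} $C_\pi$ is the interior of the set of inputs whose state begins with $\pi$. We consider only strings with $C_\pi\neq\emptyset$, and write $P_\pi$ for the closure of $C_\pi$. On $P_\pi$ the function $z_{j+1}$ agrees with an affine function $h_\pi$, obtained by freezing the first $j$ neurons. The letters $\sigma,\tau$ denote strings of full length $U$, and their cells are called \emph{regions}. Thus $\net=h_\sigma$ on $P_\sigma$.

A \emph{domain} is a nonempty open convex set $X\subseteq\R^n$. The \emph{boundary states} on $X$ are
\[
\Sigma_0=\{\sigma: P_\sigma\cap X\cap Z\ne\emptyset\},\qquad s(\net,X)=|\Sigma_0|.
\]
Let $\Hc_s(X)$ be the class of classifiers on $X$ computed by networks of any architecture with $s(\net,X)\le s$.

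We call $\net$ \emph{regular} on $X$ if $h_\sigma$ takes both signs on $C_\sigma\cap X$ for every $\sigma\in\Sigma_0$. This can fail only if $0$ is an endpoint of one of the intervals $\net(C_\sigma\cap X)$. So it holds for all but finitely many values of the output bias. For a regular network, each of our boundary states is also one in the sense of \cite{SV}, so our $s$ is at most theirs. Taking closures lets our theorems cover the remaining networks too.

\section{Insights From Simple Examples}
\subsection{Which Class Should Be Measured?}
The capacity measure of \cite{SV} is $VC^{Bool}=2k\log_2(8es^2d)$, where $k$ and $d$ are at most the number of parameters and the depth of the network. It bounds the VC dimension of one formula whose weights vary. As its authors note, evaluating it on the formula found by training is informal. The step cannot be justified in general.

\begin{restatable}{proposition}{PropFail}\label{prop:fail}
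For every power of two $m\ge2$ there is a distribution on $\R\times\{\mathrm{True},\mathrm{False}\}$ with the following property. For every sample of size $m$, some network has training error $0$, true error at least $1/2$, and $VC^{Bool}=O(\sqrt m\log^{3/2}m)$.
\end{restatable}

In this example the labels are stored in the choice of boundary states, which $VC^{Bool}$ treats as given. A bound that is evaluated after training must allow for that choice. This is why we study $\Hc_s(X)$.

\subsection{What the Boundary Determines}
Suppose a neuron cuts a cell in two, and the decision boundary meets only one half. The label is constant on the other half, so one may hope to omit the cut. If all such cuts can be omitted together, then each remaining cut separates two nonempty sets of boundary states, and only $s-1$ cuts remain. This is the idea behind Theorem \ref{thm:circuit}.

Next consider $\net(x)=\sum_{i\le r}R(x_i)-1$. Its $r$ independent directions produce $2^r-1$ boundary states, whose affine functions satisfy many linear relations. We will prove that both effects occur in every network on $\R^n$. They are the reason for the additive bound in Theorem \ref{thm:whole}.

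\section{A Theory of Networks as Boundary Trees}
We first construct the circuit and then measure its capacity. The proofs are in Appendix \ref{app}.

\subsection{Boolean Conversion in Linear Size}
Let $S$ consist of those $\sigma\in\Sigma_0$ for which $h_\sigma$ is negative somewhere on $C_\sigma\cap X$. For a regular network, $S=\Sigma_0$. Call $\pi$ \emph{branching} if both $\pi0$ and $\pi1$ are prefixes of members of $S$.

The branching strings and the members of $S$, ordered by the prefix relation, form the \emph{boundary tree}. It is the compressed trie of $S$, with $|S|$ leaves and $|S|-1$ internal nodes. Write $\pi^-$ and $\pi^+$ for the children of $\pi$ that extend $\pi0$ and $\pi1$. At leaves and internal nodes respectively, define
\begin{equation}\label{eq:formula}
\Phi_\sigma=[h_\sigma\ge0],\qquad
\Phi_\pi=\bigl([h_\pi\ge0]\wedge\Phi_{\pi^+}\bigr)\vee\bigl([h_\pi\le0]\wedge\Phi_{\pi^-}\bigr).
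\end{equation}
Let $\Phi$ be the formula at the root.

\begin{restatable}{theorem}{ThmCircuit}\label{thm:circuit}
Let $\net$ be any ReLU network whose classifier is not constant on the domain $X$, and let $s=s(\net,X)$.
\begin{enumerate}
\item For every $x\in X$ we have $[\net(x)\ge0]\Leftrightarrow\Phi(x)$. The formula $\Phi$ has at most $3s-2$ occurrences of atoms. The classifier is also a decision tree with at most $2s-1$ affine tests.
\item The classifier is an AND/OR combination, possibly with repetitions, of the $s$ atoms $[h_\sigma\ge0]$, $\sigma\in\Sigma_0$.
\item For all $n,s\ge1$, some member of $\Hc_s(\R^n)$ is not a Boolean function of fewer than $s$ atoms.
\end{enumerate}
\end{restatable}

The formula of \cite{SV} has $s^2$ occurrences of atoms and two levels of gates per hidden layer. Expanding \eqref{eq:formula} along paths gives a circuit with only two levels, an OR of at most $s$ AND gates over our $3s-2$ atoms. Each atom has a direct meaning, since it is a single neuron, or the output, with the earlier neurons frozen. Given $S$, the circuit is built by sorting strings and multiplying weight matrices.

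\subsection{Sharp Capacity Bounds}
Counting trees now gives a bound in which the architecture does not appear.

\begin{restatable}{theorem}{ThmDomain}\label{thm:domain}
For every domain $X\subseteq\R^n$ and every $s\ge1$,
\[
\VC\Hc_s(X)\le2(n+1)(2s-1)\log_2(8s).
\]
For all $n\ge4$ and $s\ge2$ there is a domain $X$ with $\VC\Hc_s(X)\ge\frac1{64}ns\log_2s$.
\end{restatable}

On the whole space a small value of $s$ is much more restrictive. We show that the first layer has rank $r\le1+\log_2s$. We also show that, in a suitable order, all but $5s/r$ of the affine functions describing the boundary are linear combinations of two earlier ones. This leaves $O(s+n\log s)$ real parameters, and a matching construction gives the exact order of the capacity.

\begin{restatable}{theorem}{ThmWhole}\label{thm:whole}
For all $n\ge4$ and $s\ge2$,
\[
\VC\Hc_s(\R^n)=\Theta\bigl(s\log s+n\log^2s\bigr).
\]
The upper bound holds for every $n\ge1$.
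\end{restatable}

\begin{restatable}{corollary}{CorGen}\label{cor:gen}
Fix a domain $X$, a distribution on $X\times\{\mathrm{True},\mathrm{False}\}$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $m$ independent samples, every ReLU network $\net$ satisfies
\[
|\text{true error}-\text{training error}|=O\left(\sqrt{\frac{V+\log(1/\delta)}{m}}\right).
\]
Here $s=\max\{2,s(\net,X)\}$ and $V=ns\log s$. If $X=\R^n$, one may take $V=s\log s+n\log^2s$.
\end{restatable}

The constants in Theorem \ref{thm:domain} are small enough to compare with the planar experiments of \cite{SV}. For a nine-layer architecture with a data-independent VC bound of about $710{,}000$, they report $s=2,6,144$ on three datasets. Taking these grid-search counts as exact, Theorem \ref{thm:domain} gives $72$, $368$ and $17{,}512$. Their informal values are $74$, $335$ and $22{,}000$. On their two smaller architectures our bound is at most $2.2$ times their informal value.

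\section{Related Work}
The closest work is \cite{SV}, to which we owe the notion of boundary states and the plan of using them for both interpretation and generalization. Hu, Shang and Cheng \cite{HSC} also single out the linear pieces that cross zero. Their entropy estimate passes through a bound of $s^n$ on the number of vertices. Piwek, Klukowski and Hu \cite{PKH} count boundary pieces exactly and study the count empirically. VC bounds for a fixed architecture \cite{GJ,BHLM} concern a different class, and can be smaller than ours when $s$ is large.

It is known that the neurons of a ReLU network can be unrolled into a decision tree \cite{LJ,Ay}, and Aytekin \cite{Ay} removes infeasible and redundant rules from such trees in examples. We start from the same tree, and prove that one leaf per boundary state suffices. In solid modeling, formulas for polyhedra were studied by Dobkin et al.\ \cite{DGHS} and, through binary space partitions, by Paterson and Yao \cite{PY}. Part 2 of Theorem \ref{thm:circuit} adapts the segment argument used for max-min representations \cite{Ov}. The polyhedral complex of a network and its adjacency graph are studied in \cite{GL,GB}. We prove the facts about them that we need.

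Our upper bounds end with standard counting arguments \cite{AB,GJ}. Our lower bounds build on the dyadic constructions of Pach and Tardos \cite{PT} and of Csik\'os, Kupavskii and Mustafa \cite{CKM}. The latter authors showed that unions of $t$ halfspaces in $\R^n$ have VC dimension $\Theta(nt\log t)$ for $n\ge4$. That result does not apply directly, because $t$ overlapping halfspaces can create far more than $t$ boundary states. We need disjoint pieces, which we obtain from the classical butterfly parametrization of binary $(0,k,2)$-nets. Theorem \ref{thm:domain} then uses the exponential embedding of \cite{PT,CKM}, while Theorem \ref{thm:whole} requires a different one.

\section{Conclusions}
The number of boundary states bounds both the circuit size and the capacity of a ReLU classifier, whatever its architecture. We have found the worst-case order of the first in every dimension, and of the second for $n\ge4$. For $n\le3$ our bounds leave a factor $\log s$.

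We have not shown that gradient descent makes $s$ small. The problem of finding $\Sigma_0$ efficiently from the weights, raised in \cite{SV}, is also not addressed here. Finally, a first layer of high rank forces $s(\net,\R^n)$ to be exponentially large whenever there is a boundary. For such networks one should count states on a smaller domain that contains the data, and use Theorem \ref{thm:domain}.

\appendix
\section{Appendix: Proofs}\label{app}
Each result is restated before its proof.

\subsection{Cells and the Boolean Conversion}
Say that a string $\pi$ of length less than $U$ \emph{splits} if $h_\pi$ takes both signs on $C_\pi$. In that case $C_{\pi1}$ and $C_{\pi0}$ are the parts of $C_\pi$ where $h_\pi>0$ and $h_\pi<0$. Otherwise $h_\pi$ is positive, negative or zero throughout $C_\pi$, and the only child cell is $C_\pi$ itself. By induction, the closed cells of a given length cover $\R^n$ with disjoint interiors, each closed cell is the union of the closed regions extending it, and
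\begin{align}
C_\pi&=\{x:\pm h_\rho(x)>0\text{ for every splitting proper prefix $\rho$ of $\pi$}\},\label{eq:open}\\
P_\pi&=\{x:(2\pi_i-1)z_i(x)\ge0\text{ for every }i\le|\pi|\}.\label{eq:closed}
\end{align}
Here and below, the sign attached to a prefix is $+$ if the next bit is $1$, and $-$ otherwise. There are finitely many closed regions. Hence, if $x'$ is close enough to $x$, every closed region containing $x'$ also contains $x$.

\ThmCircuit*
\begin{proof}
\emph{Part 2.} Let $x,y\in X$ with $\net(x)\ge0>\net(y)$. Let $p$ be the last point with $\net(p)\ge0$ on the segment from $x$ to $y$. A short subsegment from $p$ toward $y$ lies in one closed region $P_\sigma$. Then $h_\sigma$ vanishes at $p$ and is negative just after it. So $\sigma\in S$ and $h_\sigma(x)\ge0>h_\sigma(y)$. In particular, $S\ne\emptyset$.

It follows that the AND of those atoms $[h_\sigma\ge0]$, $\sigma\in\Sigma_0$, that hold at $x$ fails at every negative point of $X$. The classifier is the OR of the finitely many terms obtained in this way.

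\emph{Part 1.} For $\sigma\in S$, let $K_\sigma$ be the set of $x\in X$ with $\pm h_\pi(x)\ge0$ for every branching prefix $\pi$ of $\sigma$. These convex sets cover $X$, and $C_\sigma\cap X\subseteq K_\sigma$. It suffices to prove
\begin{equation}\label{eq:leaf}
[\net(x)\ge0]=[h_\sigma(x)\ge0]\qquad\text{for }x\in K_\sigma.
\end{equation}
Indeed, \eqref{eq:leaf} shows that $\Phi$ is correct, and $\Phi$ has $|S|+2(|S|-1)$ occurrences of atoms. It also shows that we may descend the tree using the tests $[h_\pi\ge0]$ and output $[h_\sigma\ge0]$ at the leaf.

Suppose first that $\net$ is regular on $X$, so that $S=\Sigma_0$. Let $x\in K_\sigma\cap Z$, and pick $y\in C_\sigma\cap X$. Every point $x'\ne x$ of $[x,y]$ satisfies the inequalities of $K_\sigma$ strictly. Take $x'$ close to $x$, and let $P_\tau$ contain it. Then $x\in P_\tau$, so $\tau\in S$. If $\tau\neq\sigma$, their longest common prefix $\pi$ is branching, and $x'\in P_\tau$ contradicts the strict sign of $h_\pi(x')$. Hence $\tau=\sigma$, and $h_\sigma(x)=\net(x)=0$.

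Thus $\net$ has no zero on the convex set $K_\sigma\cap\{h_\sigma>0\}$. By regularity this set meets $C_\sigma$, so $\net$ is positive on all of it. Likewise $\net$ is negative on the nonempty set $K_\sigma\cap\{h_\sigma<0\}$. Every other point of $K_\sigma$ is a limit of points of each set, so $\net$ vanishes there. This proves \eqref{eq:leaf} in the regular case.

In general, fix $x\in K_\sigma$. For each $\tau\in S$ choose a zero of $\net$ in $P_\tau\cap X$ and a negative point in $C_\tau\cap X$. Let $X'$ be a bounded domain that contains these points and $x$, with $\overline{X'}\subset X$. Consider $\net+\varepsilon$ for small $\varepsilon>0$.
\begin{itemize}
\item If $\tau\in S$, it takes both signs on $C_\tau\cap X'$.
\item If $\tau\in\Sigma_0\setminus S$, it is positive on $P_\tau\cap X'$.
\item If $\tau\notin\Sigma_0$, it has no zero on $P_\tau\cap\overline{X'}$, by compactness.
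\end{itemize}
So $\net+\varepsilon$ is regular on $X'$, and its set of boundary states is $S$. The regular case gives $[\net(x)+\varepsilon\ge0]=[h_\sigma(x)+\varepsilon\ge0]$. Letting $\varepsilon\to0$ proves \eqref{eq:leaf}.

\emph{Part 3.} Use the neurons $R(x_1-i)$, $0\le i\le s$, to interpolate the values $(-1)^i$ at $x_1=i$, with the function constant on each side of $[0,s]$. There are $s$ boundary states. Along the first axis the label changes $s$ times, while an atom changes at most once.
\end{proof}

Interpolating arbitrary signs in the last construction shows that $\VC\Hc_s(\R^n)\ge s+1$ for every $n$.

\subsection{Capacity on a Convex Domain}
Both lower bounds use the following family. Fix $k\ge1$. A pair $(a,b)$ of binary strings of length $k$ \emph{extends} $(\alpha,\beta)$ if $\alpha$ is a prefix of $a$ and $\beta$ is a prefix of $b$. A \emph{dyadic net} is a set of $2^k$ such pairs in which every $(\alpha,\beta)$ with $|\alpha|+|\beta|=k$ is extended exactly once.

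A \emph{probe} is a pair of strings, both ending in $0$, of total length $k+1$. There are $k2^{k-1}$ probes. Each is extended by at most one member of a dyadic net.

\begin{lemma}\label{lem:net}
Every set of probes is the set of probes extended by some dyadic net.
\end{lemma}
\begin{proof}
For $|\alpha|+|\beta|=k-1$, let $f(\alpha,\beta)$ be $0$ if $(\alpha0,\beta0)$ is in the given set, and $1$ otherwise. Pair each $a$ with the string $b$ defined by
\[
b_{j+1}=a_{k-j}\oplus f(a_1\cdots a_{k-j-1},\,b_1\cdots b_j),\qquad 0\le j<k.
\]
Prescribe $a_1\cdots a_{k-J}$ and $b_1\cdots b_J$. The equations for $j=J-1,\dots,0$ then determine $a_{k-J+1},\dots,a_k$ in turn. So the pairs form a dyadic net. The unique member extending $(\alpha0,\beta)$ has $b_{|\beta|+1}=f(\alpha,\beta)$. It extends $(\alpha0,\beta0)$ exactly when $f(\alpha,\beta)=0$.
\end{proof}

\ThmDomain*
\begin{proof}
\emph{Upper bound.} By Theorem \ref{thm:circuit}, after padding with constant tests, each classifier is given by a full binary tree with $s$ leaves and an atom at each of its $2s-1$ nodes. There are at most $4^{s-1}$ shapes. By the Sauer--Shelah lemma, atoms label $m\ge n+1$ points in at most $(em/(n+1))^{n+1}$ ways.

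Put $D=(n+1)(2s-1)$ and $u=m/D$. If $m$ points are shattered, then $2^m\le4^{s-1}(e(2s-1)u)^D$. Since $4^{s-1}\le2^{D/2}$, this gives $2^u\le8su$. The last inequality fails for all $u\ge2\log_2(8s)$.

\emph{Lower bound.} Let $k=\lfloor\log_2s\rfloor$, and read strings of length $k$ as integers. Those with prefix $\alpha$ form an integer interval $[\alpha^-,\alpha^+]$. Represent the probe $(\alpha,\beta)$ by the point
\[
(100^{\alpha^-},100^{-\alpha^+},100^{\beta^-},100^{-\beta^+})\in\R^4,
\]
and the pair $(a,b)$ by the affine function
\[
1-\tfrac1{10}\bigl(100^{-a}x_1+100^{a}x_2+100^{-b}x_3+100^{b}x_4\bigr).
\]
Its value at the point lies in $[0.6,1]$ if the pair extends the probe. Otherwise it is at most $-9$.

Place $q=\lfloor(n+1)/5\rfloor$ copies of this point set in affinely independent four-dimensional flats of $\R^n$. Affine functions chosen separately on these flats extend to one affine function on $\R^n$. Given a labeling of all the points, apply Lemma \ref{lem:net} to the positive points of each copy. Number each dyadic net arbitrarily, and let $g_i$ extend the functions of the $i$th members, for $1\le i\le 2^k$. Then
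\[
\net=\sum_{i}R(g_i)-\tfrac12
\]
realizes the labeling. Since no probe is extended twice, $g_i+g_j<0$ at every point of the set whenever $i\ne j$.

Let $X$ be the intersection of the open halfspaces $\{g_i+g_j<0\}$, over all $i\neq j$ and all of the finitely many labelings. It is a domain containing the point set. At a zero of $\net$ in $X$, one $g_i$ equals $1/2$ and all others are negative. So $s(\net,X)\le2^k\le s$. The shattered set has $qk2^{k-1}\ge\frac n8\cdot\frac{\log_2s}2\cdot\frac s4$ points.
\end{proof}

\subsection{The Structure of a Boundary in the Whole Space}
Let the first weight matrix of a network have rank $r\ge1$. The network is the composition of a surjective linear map $A:\R^n\to\R^r$ with a network on $\R^r$ whose first weight matrix is injective. The two networks have the same boundary states.

In this subsection $\net$ is such a network on $X=\R^r$, and $s=s(\net,\R^r)\ge1$. No closed region contains a line, since every first-layer preactivation would be constant on that line. We use two elementary facts.

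\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item Let $D$ be a polyhedron that lies in a closed region and meets $Z$. Then some $q\in D\cap Z$ lies on a face of $D$ of dimension at most one, and hence on at least $\dim D-1$ facets of $D$.
\item Each facet $E$ of $P_\pi$ lies in another closed cell $P_{\pi'}$ of the same length. Distinct facets give distinct $\pi'$. Moreover, $E\subseteq\{h_\rho=0\}$ for a splitting proper prefix $\rho$ of $\pi$, and $h_{\pi'}-h_\pi$ is a multiple of $h_\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, take a vertex $q$ of the polyhedron $D\cap Z$, which contains no line. If $q$ were in the relative interior of a face of $D$ of dimension at least two, the affine function $\net|_D$ would vanish on a segment centered at $q$. This is impossible.

For the second, a relative interior point $y$ of $E$ is on the boundary of $P_\pi$, so it lies in another closed cell $P_{\pi'}$. If $\pi_i\neq\pi'_i$, then $z_i(y)=0$ by \eqref{eq:closed}. Since $z_i$ is affine and does not change sign on $E$, it vanishes on $E$. So $E\subseteq P_{\pi'}$, again by \eqref{eq:closed}. The convex set $P_\pi\cap P_{\pi'}$ has empty interior, so it contains only one facet of $P_\pi$. The prefix $\rho$ exists by \eqref{eq:open}. Finally, $h_\pi$ and $h_{\pi'}$ both equal $z_{|\pi|+1}$ on $E$, whose affine hull is $\{h_\rho=0\}$.
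\end{proof}

\begin{lemma}\label{lem:rank}
We have $s\ge2^{r-1}$.
\end{lemma}
\begin{proof}
Take $\sigma\in\Sigma_0$, and a zero $q$ on a face of $P_\sigma$ of dimension at most one. Call a hidden neuron \emph{settled} on an affine subspace $V\ni q$ if its sign in $\{-,0,+\}$ is constant near $q$ in $V$.

Put $V_0=\R^r$. Given $V_{i-1}$, let $j_i$ be the first neuron that is not settled on it. Near $q$ in $V_{i-1}$, the function $z_{j_i}$ is affine and nonconstant, and it vanishes at $q$. Let $V_i$ be the zero hyperplane of that affine function in $V_{i-1}$. The process ends at a subspace $V_c$, of dimension $r-c$, on which all hidden neurons are settled. By \eqref{eq:closed}, a neighborhood of $q$ in $V_c$ lies in $P_\sigma$. Hence $r-c\le1$.

We claim that every pattern of strict signs of $z_{j_{i+1}},\dots,z_{j_c}$ occurs in $V_i$ arbitrarily near $q$. This is vacuous for $i=c$. To pass from $i$ to $i-1$, move a point slightly off $V_i$, to either side within $V_{i-1}$. This gives $z_{j_i}$ either sign and preserves the other strict signs.

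For $i=0$ we obtain $2^c$ points near $q$, no two of which share a closed region, by \eqref{eq:closed}. All their closed regions contain $q$, so they belong to boundary states.
\end{proof}

Call a splitting string $\pi$ a \emph{crease} if $P_\pi\cap\{h_\pi=0\}$ meets $Z$. This set equals $P_{\pi0}\cap P_{\pi1}$, so both $\pi0$ and $\pi1$ extend to boundary states. Thus every crease is an internal node of the compressed trie of $\Sigma_0$, and there are at most $s-1$ creases. The next lemma is the main step in the upper bound.

\begin{lemma}\label{lem:free}
The functions $h_\pi$ of all creases and boundary states can be listed so that, with at most $5s/r$ exceptions, each is a linear combination of two earlier ones.
\end{lemma}
\begin{proof}
There are fewer than $2s$ functions, so we may assume $r\ge3$. Form a graph on the creases and boundary states. Join two strings of equal length if their functions differ by a multiple of $h_\rho$ for some shorter crease $\rho$. Call a crease \emph{derived} if its function is a linear combination of the functions of two shorter creases.

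List the vertices by increasing length, one component at a time, following a spanning tree from its root. Choose a derived root when the component has one. Only the roots of the other components are exceptions, so it suffices to count those components.

\emph{Boundary states.} By Lemma \ref{lem:basic}, for each $\sigma\in\Sigma_0$ some zero $q$ lies on at least $r-1$ facets of $P_\sigma$. The closed regions across these facets contain $q$, so they belong to boundary states. The prefixes defining these facets vanish at $q$, so they are creases. Thus $\sigma$ has at least $r-1$ neighbors, and the boundary states form at most $s/r$ components.

\emph{Creases.} For a crease $\pi$, let $w(\pi)$ be the smaller of the numbers of boundary states extending $\pi0$ and $\pi1$. Say it is attained at $\pi b$. We claim that if $\pi$ is not derived, then it has at least $r-1-w(\pi)$ neighbors.

Let $F=P_\pi\cap\{h_\pi=0\}$, a polyhedron of dimension $r-1$. It is covered by the sets $P_\sigma\cap F$ with $\sigma$ extending $\pi b$. Those of dimension $r-1$ already cover it, because their union is closed and dense in $F$. Choose one of them, $D=P_\sigma\cap F$, that meets $Z$. By Lemma \ref{lem:basic}, some zero $q$ lies on at least $r-2$ facets of $D$.

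By \eqref{eq:open}, these facets have the form $D\cap\{h_\rho=0\}$ for distinct splitting prefixes $\rho\ne\pi$ of $\sigma$. Each $\rho$ is a crease, since $h_\rho(q)=0$. At most $w(\pi)-1$ creases extend $\pi b$. So at least $r-1-w(\pi)$ of the $\rho$ are proper prefixes of $\pi$. For these, the sets $Q=F\cap\{h_\rho=0\}$ are distinct facets of $F$ through $q$.

Fix such a $Q$, and let $E$ be the smallest face of $P_\pi$ containing it. Since $E\subseteq\{h_\rho=0\}$, its dimension is $r-2$ or $r-1$. Suppose it is $r-2$. Then $E$ lies in two facets of $P_\pi$. These contain $q$, so they are defined by two shorter creases. The functions of these creases span all affine functions vanishing on $Q$, including $h_\pi$. This makes $\pi$ derived, contrary to assumption.

So $E$ is a facet of $P_\pi$, and $Q$ meets its relative interior. The function $h_\pi$ is not identically zero on $E$, because its zero hyperplane passes through $C_\pi$. It therefore takes both signs on $E$. Let $P_{\pi'}$ be the closed cell across $E$. On $E$ we have $h_{\pi'}=h_\pi$, so $\pi'$ splits and $h_{\pi'}(q)=0$. Hence $\pi'$ is a crease. The prefix defining $E$ is also a crease, so $\pi'$ is adjacent to $\pi$ by Lemma \ref{lem:basic}. Finally, $E\cap F$ is a proper face of $F$ containing the facet $Q$, so it equals $Q$. Distinct $Q$ thus give distinct $E$, and distinct $\pi'$. This proves the claim.

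A component of creases with no derived vertex therefore has more than $r/2$ vertices, or has a vertex with $w(\pi)\ge r/2$. There are at most $2s/r$ components of the first kind. For the second kind, consider the nodes of the trie that have at least $r/2$ boundary states below them. They form a rooted subtree with at most $2s/r$ leaves, and every crease with $w(\pi)\ge r/2$ has two children in it. So there are at most $2s/r$ such creases. The total number of exceptions is at most $s/r+2s/r+2s/r$.
\end{proof}

Internal nodes that are not creases are not controlled by Lemma \ref{lem:free}. The following description of the boundary avoids them.

\begin{lemma}\label{lem:piece}
If $\net$ is regular and $\sigma\in\Sigma_0$, then
\[
Z\cap C_\sigma=\{x:h_\sigma(x)=0,\ \pm h_\pi(x)>0\text{ for every crease $\pi$ that is a prefix of $\sigma$}\}.
\]
\end{lemma}
\begin{proof}
The left side is contained in the right by \eqref{eq:open}. By regularity there is some $y\in Z\cap C_\sigma$. Suppose that $x$ belongs to the right side but not to $C_\sigma$. Then $[y,x]$ contains a point $p\in P_\sigma\setminus C_\sigma$, and $\net(p)=h_\sigma(p)=0$. By \eqref{eq:open}, $h_\pi(p)=0$ for some splitting prefix $\pi$ of $\sigma$, which is therefore a crease. But $h_\pi$ has the same strict sign at $x$ and $y$, a contradiction.
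\end{proof}

\subsection{Networks With Few Boundary States}
Call sets $O_1,\dots,O_t\subset\R^r$ a \emph{separated sequence} if two conditions hold. First, each $O_i$ is nonempty and compact, and is defined by $2r$ weak affine inequalities. Second, for each $i$ some affine $g_i$ is positive on $O_i$ and negative on every $O_j$ with $j>i$.

\begin{lemma}\label{lem:gadget}
Let $O_1,\dots,O_t\subset\R^r$ be a separated sequence, let $A:\R^n\to\R^r$ be linear, and let $Y\subset\R^n$ be finite. Some network with at most $2^{3r+1}t$ boundary states on $\R^n$ has classifier $[Ax\in\bigcup_iO_i]$ on $Y$.
\end{lemma}
\begin{proof}
We first build a network on $\R^r$, allowing connections that skip layers. Define $y_i=g_i-M\sum_{j<i}R(y_j)$. On $O_i$ we have $y_j\le g_j<0$ for $j<i$, and hence $y_i=g_i>0$. For large $M$, compactness also gives $y_j\le g_j-Mg_i<0$ on $O_i$ for $j>i$.

Write $O_i=\{f_{i,c}\le0\text{ for }1\le c\le2r\}$, and define
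\[
\zeta_{i,c}=f_{i,c}-M'R(-y_i),\qquad \psi_i=R(-y_i)+\sum_cR(\zeta_{i,c}).
\]
For large $M'$, each $\zeta_{i,c}$ is negative on every $O_j$ with $j\ne i$. The function $\psi_i$ is nonnegative, and its zero set is exactly $O_i$. Choose disjoint open sets $W_i\supset O_i$ on which all these strict signs persist, and which contain no point of $A(Y)\setminus O_i$.

For small $\varepsilon>0$ we have $\{\psi_i\le2\varepsilon\}\subset W_i$. To see this, cover $\R^r$ by finitely many closed polyhedra on which $\psi_i$ is affine. On each, $\psi_i$ attains its minimum. If the minimum is positive, small sublevel sets are empty. If it is zero, the sublevel sets have the same recession cone as the compact set of minimizers. They are then compact and decrease to a subset of $O_i$.

Now put
\[
\net=\sum_iR(2\varepsilon-\psi_i)-\varepsilon.
\]
It equals $\varepsilon$ on each $O_i$ and $-\varepsilon$ outside $\bigcup_i W_i$. On $W_i$, only the $2r+1$ neurons $\zeta_{i,c}$ and $2\varepsilon-\psi_i$ can change state.

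To remove the skip connections, let the first layer compute $R(x)$ and $R(-x)$, and carry all activations forward using $R(R(z))=R(z)$. A copied neuron has the same state as its original. The first layer takes only $2^r$ states on regions. The region of every boundary state meets some open set $W_i$. So there are at most $2^r2^{2r+1}t$ boundary states.

It remains to check that composing with $A$ does not increase this count. On a region of $\net\circ A$, every hidden neuron has a constant sign in $\{-,0,+\}$. By \eqref{eq:closed}, $A$ maps the closure of that region into one closed region of $\net$. Two distinct regions give opposite strict signs to some neuron, so they are assigned different closed regions. This injection takes boundary states to boundary states.
\end{proof}

\begin{lemma}\label{lem:boxes}
For every $k\ge1$ there are $k2^{k-1}$ points in $\R^4$ that are shattered by the unions of separated sequences of length $2^k$.
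\end{lemma}
\begin{proof}
Put $\delta_i=2^{-8^i/2}$ and $\omega_j=8^{k+2-j}$. For binary strings define $u_\alpha=\sum_i\alpha_i\delta_i$ and $v_\beta=\sum_j\beta_j\omega_j$. Both sequences of weights decrease by a factor of at least $8$ at each step. Hence:
\begin{itemize}
\item if $\alpha$ has length $i$ and is a prefix of $a$, then $0\le u_a-u_\alpha\le2\delta_{i+1}$;
\item if $\alpha$ and $a$ first disagree at position $i$, then $|u_a-u_\alpha|\ge\delta_i/2$.
\end{itemize}
The same statements hold for $v$ and $\omega$.

Consider a probe $(\alpha,\beta)$ with lengths $i$ and $j$, so that $\omega_{j+1}=8^i$. Put $v^+=v_\beta+2\cdot8^i$, and represent the probe by
\[
p=\bigl(2^{-v_\beta},\ u_\alpha2^{-v_\beta},\ 2^{v^+},\ u_\alpha2^{v^+}\bigr).
\]
For a pair $(a,b)$ of strings of length $k$, introduce the linear coordinates
\[
y_1=2^{v_b}x_1,\quad y_2=2^{v_b}(u_ax_1-x_2),\quad y_3=2^{-v_b}x_3,\quad y_4=2^{-v_b}(u_ax_3-x_4),
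\]
and the parallelepiped
\[
O_{a,b}=\{1\le y_1,y_3\le2^{2\cdot8^k},\quad 0\le y_2,y_4\le1\}.
\]

\emph{The point $p$ lies in $O_{a,b}$ exactly when $(a,b)$ extends the probe.} At $p$ we have
\[
y_1=2^{v_b-v_\beta},\quad y_3=2^{v^+-v_b},\quad y_2=(u_a-u_\alpha)y_1,\quad y_4=(u_a-u_\alpha)y_3.
\]
If $(a,b)$ extends the probe, then $v_\beta\le v_b\le v^+$. So $1\le y_1,y_3\le2^{2\cdot8^i}$, and $0\le y_2,y_4\le2\delta_{i+1}2^{2\cdot8^i}\le1$.

Conversely, let $p\in O_{a,b}$. From $y_1,y_3\ge1$ we get $|v_b-v_\beta|\le2\cdot8^i<\omega_j/2$, so $\beta$ is a prefix of $b$. Since $y_1y_3=2^{2\cdot8^i}$, one of $y_1,y_3$ is at least $2^{8^i}$. Hence $|u_a-u_\alpha|\le2^{-8^i}<\delta_i/2$, so $\alpha$ is a prefix of $a$.

\emph{The parallelepipeds of a dyadic net form a separated sequence.} Let $(a,b)$ and $(a',b')$ be distinct members. Then $a\ne a'$ and $b\ne b'$. Let $i$ and $j$ now denote the first positions of disagreement. The defining property of the net gives $(i-1)+(j-1)<k$, so $\omega_j\ge8^{i+1}$. Suppose $u_{a'}>u_a$, and let $y'$ be the coordinates of $(a',b')$. Then
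\[
y_2'=2^{v_{b'}-v_b}\bigl((u_{a'}-u_a)y_1+y_2\bigr),\qquad
y_4'=2^{v_b-v_{b'}}\bigl((u_{a'}-u_a)y_3+y_4\bigr).
\]
On all of $O_{a,b}$ it follows that
\[
y_2'+y_4'\ge(u_{a'}-u_a)2^{|v_{b'}-v_b|}\ge2^{-1-8^i/2+4\cdot8^i}>3.
\]
So $3-y_2'-y_4'$ is positive on $O_{a',b'}$ and negative on $O_{a,b}$. Listing the members by decreasing $u_a$ gives a separated sequence. Lemma \ref{lem:net} completes the proof.
\end{proof}

\subsection{Capacity in the Whole Space}
We use Warren's bound in the form given in \cite[Corollary 2.1]{GJ}: if $M\ge K$, then $M$ polynomials of degree at most $D\ge1$ in $K$ real variables realize at most $(8eDM/K)^K$ sign vectors in $\{-,0,+\}^M$.

\ThmWhole*
\begin{proof}
\emph{Upper bound.} Let $K=14s+(n+1)(1+\lfloor\log_2s\rfloor)$, and suppose that $x_1,\dots,x_m$ are shattered, with $m\ge K$. Take a network realizing a nonconstant labeling. Its image on each closed region is a closed interval. So adding a small $\varepsilon>0$ to the output creates no new boundary state. It also preserves the labels, makes the network regular, and leaves no sample point in $Z$.

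Write the resulting network as $\net\circ A$, where $\net$ is a network on $\R^r$ with injective first weight matrix. By Lemma \ref{lem:rank}, $r\le1+\log_2s$. Put $y_i=Ax_i$.

By regularity, the zeros of $\net$ outside the regions form finitely many polyhedra of dimension at most $r-2$. For a generic point $o\in\R^r$, all segments $[o,y_i]$ avoid these polyhedra, and $h_\sigma(o)\ne0$ for all $\sigma\in\Sigma_0$. Each zero on such a segment is then a sign change. So the label of $y_i$ is determined by the label of $o$ and the number of sets $Z\cap C_\sigma$ that $[o,y_i]$ meets.

The segment can meet $Z\cap C_\sigma$ only if $h_\sigma(o)h_\sigma(y_i)<0$. At its crossing with $\{h_\sigma=0\}$, the function $h_\pi$ has the value
\[
\frac{h_\sigma(o)h_\pi(y_i)-h_\sigma(y_i)h_\pi(o)}{h_\sigma(o)-h_\sigma(y_i)}.
\]
By Lemma \ref{lem:piece}, whether it meets $Z\cap C_\sigma$ is therefore decided by the signs of
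\begin{equation}\label{eq:polys}
h_\sigma(o),\qquad h_\sigma(Ax_i),\qquad h_\sigma(o)h_\pi(Ax_i)-h_\sigma(Ax_i)h_\pi(o),
\end{equation}
where $\pi$ ranges over the creases that are prefixes of $\sigma$. Over all $i$ and $\sigma$, there are at most $2s^2m$ such expressions.

List the functions as in Lemma \ref{lem:free}, and record the following discrete data:
\begin{itemize}
\item the rank $r$, the label of $o$ and the length of the list;
\item for each entry, whether it is a crease or a boundary state;
\item for each entry, whether it is an exception, and if not, which two earlier entries it uses;
\item for each entry, the position in the list of its longest proper prefix that is a crease, if there is one, and the bit following that prefix.
\end{itemize}
There are $s^{O(s)}$ possibilities. The last item determines all the crease prefixes of each state, with their signs.

With these data fixed, the real parameters are $A$, $o$, the $r+1$ coefficients of each exception, and two coefficients for each other entry. Their number is at most $rn+r+5s(r+1)/r+4s\le K$. The coefficients of the $j$th listed function have degree at most $j\le 2s-1$ in these parameters. So the expressions \eqref{eq:polys} are polynomials of degree at most $4s$. Warren's bound gives
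\[
2^m-2\le s^{O(s)}\left(\frac{64es^3m}{K}\right)^K.
\]
Since $s\le K$, the ratio $u=m/K$ satisfies $2^u\le s^{O(1)}u$. Hence $m=O(K\log s)=O(s\log s+n\log^2s)$.

\emph{The lower bound $s\log s$.} Apply Lemmas \ref{lem:gadget} and \ref{lem:boxes}, with $A$ the projection onto four coordinates. Networks with at most $2^{k+13}$ boundary states shatter $k2^{k-1}$ points. For $s\ge2^{14}$, take $k=\lfloor\log_2s\rfloor-13$.

\emph{The lower bound $n\log^2s$.} Use coordinates $(y_0,\dots,y_k)$ on $\R^{k+1}$. Number the pairs $(j,b)\in\{1,\dots,k\}^2$ by $c=1,\dots,k^2$. For each $c$ with pair $(j,b)$, and each integer $0\le v<2^k$ whose $b$th bit is $1$, let
\[
O_{c,v}=\{y_0=c,\quad y_j=v,\quad 0\le y_l\le2^k\text{ for }l\ne0,j\}.
\]
The function $v+\frac12-y_j-2^k(y_0-c)$ is positive on $O_{c,v}$ and negative on all lexicographically later sets. So these sets form a separated sequence of length $k^22^{k-1}$.

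Take the $(n-1)k^2$ points $(c,e_i)\in\R\times\R^{n-1}$, where the $e_i$ are the standard basis vectors. For any integers $0\le w_{ij}<2^k$, there is a linear map with $A(c,e_i)=(c,w_{i1},\dots,w_{ik})$. This image lies in the union exactly when the $b$th bit of $w_{ij}$ is $1$. Hence every labeling is obtained. By Lemma \ref{lem:gadget}, at most $2^{3k+4}k^22^{k-1}\le2^{6k+3}$ boundary states are needed. For $s\ge2^{14}$, take $k=\lfloor(\log_2s-3)/6\rfloor$.

The larger of the two lower bounds is at least half their sum. For $2\le s<2^{14}$, it suffices to note that the networks $R(g+1)-1$, with $g$ affine, have at most one boundary state and shatter $n+1$ points.
\end{proof}

\subsection{Bounds Evaluated After Training}
\CorGen*
\begin{proof}
For a class of VC dimension at most $V$, with probability at least $1-\eta$ all differences between true and training error are $O(\sqrt{(V+\log(1/\eta))/m})$ \cite[Chapter 4]{AB}. Apply this to each $\Hc_s(X)$, $s\ge2$, with $\eta=\delta/(s(s-1))$. These probabilities sum to $\delta$. Now use Theorems \ref{thm:domain} and \ref{thm:whole}, and absorb the term $\log(s(s-1))$ into $V$.
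\end{proof}

\PropFail*
\begin{proof}
Let the input be uniform on $\Lambda=\{0,\dots,2m-1\}$, with label always True. By \cite[Theorem 3.1]{VYS}, every map $\Lambda\to\{1,2\}$ is interpolated by a ReLU network $F$ of width $12$ and depth $O(\sqrt{m\log m})$. Choose $F=2$ at the sampled points and $F=1$ at the others.

The distance $\Delta(x)$ from $x$ to $\Lambda$ is computed with constant width and depth $O(\log m)$. Indeed, the map $x\mapsto|x-c|$ folds an arithmetic progression of even length about its center $c$ and halves its length. The function $\rho(x)=x+\frac14-\Delta(x+\frac14)$ equals $i$ whenever $i\in\Lambda$ and $|x-i|\le\frac14$. Put
\[
\net(x)=\tfrac18-\Delta(x)-R\bigl(2-F(\rho(x))\bigr).
\]
On $\Lambda$ this network accepts exactly the sampled points, which gives the stated errors. Its only zeros are the points $i\pm\frac18$ with $i$ sampled. So it has at most $4m$ boundary states, under our definition or that of \cite{SV}. Its width is constant, so its depth $d$ and its number of parameters $k$ are $O(\sqrt{m\log m})$. Substituting in $2k\log_2(8es^2d)$ proves the claim.
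\end{proof}

\end{document}
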